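# Minimax Regret of Joint Price–Quantity Bidding for Risk-Averse FTR Market Participants

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a price-taker who may submit at most $k$ price–quantity bids on each of $M$ financial transmission rights (FTRs), under one budget per auction. Does a larger $k$ make bidding harder to learn? Market outcomes are i.i.d. and fully observed, unit profits are bounded, and bid prices have a positive floor. For every smooth increasing utility with strictly negative second derivative, we determine the minimax regret over $N$ rounds up to constant factors, for all $k$, $M$ and $N$. For $M\le\sqrt N$ it is $\sqrt{N/k}+(MN)^{1/3}$. The rate thus falls as more bids are allowed, although the benchmark may use them too, and its first term does not depend on the number of FTRs. Empirical utility maximization attains the rate; we give a convex implementation only for large $k$. Under expected profit or conditional value at risk, the rate is $\min\{N,\sqrt{N\log 2M}\}$ for every $k$.**

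***Index Terms*—Financial transmission rights, online learning, bid curves, risk aversion, minimax regret.**

## I. Introduction

### A. Background

An FTR pays its holder the congestion price difference between two nodes. A bid for it names a price and a quantity, and clears when the auction price does not exceed the bid price. The bidder knows neither the auction price nor the revenue in advance.

Chen *et al.* [1] learn one bid price per FTR by maximizing expected unit profit. They then divide a budget among the FTRs by minimizing conditional value at risk (CVaR). Once quantity is a decision, one price per FTR becomes a real restriction: a risk-averse bidder may want a large position at a low price and a smaller one at a high price. Several bids on one FTR express this preference, but they also give the bidder more to learn. We ask how the cost of learning depends on the number of bids allowed.

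### B. Related Work

The regret analysis in [1] covers the price of a single FTR and does not extend to the quantities. Baltaoglu, Tong and Zhao [2] treat many products under a budget, with unit quantities. Under a Lipschitz assumption they prove regret $O(\sqrt{N\log N})$ for expected profit and for a sum of mean–variance criteria, with constants depending on $M$. They also prove an $\Omega(\sqrt N)$ lower bound for expected profit.

Mones and Lovett [3] optimize whole bid curves on a sample. They note that markets limit the number of segments, and suggest discarding the smallest ones afterwards. Golrezaei and Sahoo [4] study a value maximizer with a limited number of price–quantity pairs in a uniform price auction. Their regret upper bounds increase with that number.

In statistical learning, convex classes admit fast rates, whereas nonconvex classes can force the rate $n^{-1/2}$ [5]. Tsybakov [6] found the optimal rate for the convex hull of finitely many functions, and Lecué [7] showed that empirical risk minimization attains it. Our rate for $M>\sqrt N$ has the same form. The exponent $1/3$ is familiar for monotone functions; see [8]. Our class is a nonconvex sum of $M$ monotone step functions, and we know of no earlier sharp rate for it.

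The proofs borrow several ideas:

- Sums of nonconvex sets are nearly convex [9].
- Conditioning on a few variables makes independent rounding accurate [10].
- Information bounds can be chained [11].
- Maurey's sampling method approximates convex hulls [7], [12].
- Tied optimal quantizers give lower bounds, which can decrease with the number of levels [13].

### C. Scope and Contributions

Under the two assumptions of Section III, we prove the following.

1. The minimax regret has order $\sqrt{N/k}+\Gamma(M,N)$, where $\Gamma=(MN)^{1/3}$ for $M\le\sqrt N$. No logarithmic factors are hidden, and the FTRs may be arbitrarily dependent.
2. In the format of [1], where $k=1$, up to $\sqrt N$ FTRs can be learned with regret of the same order as a single FTR.
3. For expected profit and CVaR, the minimax rate does not depend on $k$.

The main step is to bound the cost of the bid limit independently of $M$. We do so by conditioning on the FTRs adaptively, in order of their expected share of the budget.

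Section II sets up the model and Section III gives the policy. Section IV states the results, Section V works an example, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Modelling

### A. Preliminary

The outcome of a round is $(\pi_i,R_i)_{i\le M}$. Here $\pi_i\in[0,1]$ is the clearing price of FTR $i$, and $R_i\in[-1,1]$ is its revenue minus its clearing price, per unit. A bid $(b,Q)$ on FTR $i$ earns $QR_i\mathbb 1\{\pi_i\le b\}$. This covers both options and obligations.

Bid prices lie in $[\beta,1]$, for a fixed floor $\beta\in(0,1/2]$. The bids of a round must satisfy $\sum Qb\le B$. We choose the unit of quantity so that $B=\beta$. The total quantity is then at most one, and the profit lies in $[-1,1]$.

### B. Joint Price–Quantity Problem

We call the set of bids on one FTR a *ladder*. The ladder on FTR $i$ is recorded as a measure $w_i$ on $[\beta,1]$, with mass $Qb/B$ at each bid price $b$. Its total mass $m_i$ is its share of the budget. The quantity cleared at price $p$ and the profit of the portfolio $w=(w_i)$ are

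$$q_i(p)=\int \frac{\beta}{b}\,\mathbb 1\{p\le b\}\,w_i(db),\qquad X_w=\sum_{i=1}^M R_i\,q_i(\pi_i).\tag{1}$$

Each $q_i$ is nonincreasing, with values in $[0,m_i]$.

Let $\mathcal W_k$ be the set of portfolios with $\sum_i m_i\le1$ and at most $k$ bids per FTR. Allowing arbitrary measures gives a convex set $\mathcal W_\infty$. For an outcome law $P$ and a utility $u$, write $Pf=\int f\,dP$ and

$$U(w)=Pu(X_w),\qquad U_k^*=\sup_{w\in\mathcal W_k}U(w).\tag{2}$$

## III. Online Learning Approach

**Assumption 1.** *Outcomes are i.i.d. with an unknown law $P$, are unaffected by the bids, and are revealed after each round. No density, independence across FTRs, or network relation is imposed on $P$.*

**Assumption 2.** *The utility $u$ is twice continuously differentiable on $[-1,1]$, with $u'>0$ and $0<\mu\le-u''\le L$.*

Exponential utility qualifies. So does $u(x)=\log(1+fx/\beta)$ for $0<f<\beta$. This is the log growth of a bidder whose budget is always a fraction $f$ of current capital.

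The policy submits nothing in the first round. After $n$ rounds with empirical law $P_n$, it submits

$$\hat w\in\arg\max_{w\in\mathcal W_k}P_nu(X_w).\tag{3}$$

Lowering a bid to the nearest observed price, or to $\beta$, frees budget and changes no past profit. Only finitely many prices therefore matter. A maximizer exists, and we fix a measurable choice.

The analysis rests on the fact that $\mathcal W_k$ approaches convexity as $k$ grows.

**Lemma 1.** *For any ladder of mass $m$, there is a random ladder with at most $k$ bids, the same mass, and mean equal to the given ladder. Its cleared quantity at every price has variance at most $m^2/k^2$.*

*Proof.* Cut the measure, in order of price, into $k$ slices of mass $m/k$, splitting atoms if necessary. Draw one price independently from each slice and put the slice's mass there. The function $b\mapsto(\beta/b)\mathbb 1\{p\le b\}$ has total variation at most 2, so its oscillations $o_l$ on the slices sum to at most 2. The variance is at most $(m/k)^2\sum_l o_l^2/4\le m^2/k^2$. ∎

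## IV. Performance Assessment

### A. Regret Analysis

A policy submits a possibly random $w^{(n)}\in\mathcal W_k$ in round $n$. Its regret is

$$\mathrm{Reg}_N=\sum_{n=1}^N\big(U_k^*-\mathbb E\,U(w^{(n)})\big).\tag{4}$$

The benchmark has the same bid limit as the policy. Define

$$\rho_n=\begin{cases}(M/n^2)^{1/3},&M\le\sqrt n,\\ \min\big\{1,\sqrt{\log(eM/\sqrt n)/n}\big\},&M>\sqrt n,\end{cases}\qquad \Gamma(M,N)=N\rho_N.\tag{5}$$

Throughout, $c$ and $C$ are positive constants depending only on $u$ and $\beta$, and $\asymp$ means equality up to such constants.

**Theorem 1.** *Under Assumptions 1 and 2, for all $k,M,n,N\ge1$ and all $P$, policy (3) satisfies*

$$U_k^*-\mathbb E\,U(\hat w)\le C\Big(\frac1{\sqrt{kn}}+\rho_n\Big),\qquad \mathrm{Reg}_N\le C\Big(\sqrt{\frac Nk}+\Gamma(M,N)\Big).$$

*Proof.* See Appendices A and B.

**Theorem 2.** *Under Assumptions 1 and 2, for all $k,M,N\ge1$ and every policy, some $P$ gives*

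$$\mathrm{Reg}_N\ge c\Big(\sqrt{\frac Nk}+\Gamma(M,N)\Big).$$

*Proof.* See Appendix C.

*Remark 1.* For one FTR, the rate falls from $\sqrt N$ to $N^{1/3}$ as $k$ grows. In general it improves until $k$ reaches about $(N/M^2)^{1/3}$. For $M>\sqrt N$, it is the same for every $k$.

*Remark 2.* The hard instances have all revenues in $[1/4,1]$, so the lower bound applies to options as well as obligations.

For comparison, replace $U$ in (2) and (4) by the criterion of [1], written as in [14]:

$$V(w)=-\mathrm{CVaR}_\alpha(-X_w)=\max_{x\in[-1,1]}\Big\{x-\frac{P(x-X_w)^+}{1-\alpha}\Big\},\qquad 0\le\alpha<1.\tag{6}$$

The case $\alpha=0$ is expected profit. The next result uses standard methods.

**Theorem 3.** *Under Assumption 1, the minimax regret for (6) is $\min\{N,\sqrt{N\log 2M}\}$ for every $k$, up to constants depending only on $\alpha$ and $\beta$.*

*Proof.* See Appendix D.

Extra bids and diversification therefore speed up learning under a curved utility, but not under the piecewise linear CVaR criterion.

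### B. Computational Complexity

Problem (3) can be solved through at most $(n+1)^{kM}$ concave programs, one for each choice of prices. We make no polynomial-time claim for general $k$.

For large $k$, one concave program suffices. Maximize $P_nu(X_w)$ over $\mathcal W_\infty$, using the at most $n+1$ relevant prices per FTR. Then round each ladder independently by Lemma 1.

The maximizer solves (3) with limit $n+1$. By Lemma 1 and (7) below, rounding to $k$ bids costs at most $L/(2k^2)$, and likewise $U_k^*\le U_{n+1}^*+L/(2(n+1)^2)$. Theorem 1 then bounds the regret by $C(\Gamma+N/k^2)$. This is optimal when $k\ge\rho_N^{-1/2}$, and in particular when $k\ge N^{1/3}$.

## V. Illustrative Example

Take one FTR, $\beta=1/2$ and $u(x)=x-x^2/4$. The clearing price is $1/2$ or $3/4$ with equal probability, and $R=\pm1/4$. The conditional mean of $R$ is $1/64$ at the low price and $y/32$ at the high price, with $0<y<1/2$. The ideal cleared quantities are then $1/2$ and $y$. Direct calculation gives Table I.

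**Table I. Best attainable value of $1024\,U$**

| Bids | Formula | $y=0.1$ | $y=(\sqrt2-1)/2$ | $y=0.4$ |
|---|---|---|---|---|
| One, at $1/2$ | $2$ | 2 | 2 | 2 |
| One, at $3/4$ | $(1+2y)^2$ | 1.44 | 2 | 3.24 |
| Two | $2+8y^2$ | 2.08 | 2.34 | 3.28 |

At $y=(\sqrt2-1)/2$ the two single bids tie, and their values cross with different slopes. Misjudging $y$ by $\varepsilon$ can therefore cost order $\varepsilon$. With two bids, the optimum moves continuously with $y$ and the same error costs order $\varepsilon^2$.

Expected unit profit always favours the high price here. At $y=0.1$, fixing the price by that criterion before choosing the quantity loses 28% of the best one-bid utility in every round. Price and quantity must be chosen together.

## VI. Conclusion

For a price-taker with smooth, strongly concave utility and i.i.d. observed outcomes, the minimax regret has order $\sqrt{N/k}+\Gamma(M,N)$. The first term is the cost of the bid limit and is independent of the number of FTRs. The second is the cost of learning unrestricted bid curves. We leave open whether this rate can be attained efficiently when $k$ is small and $M$ is large.

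## Appendix A. Auxiliary Results

Let $\|\cdot\|$ be the $L_2(P)$ norm. Extend $u$ to a bounded $C^2$ function on $\mathbb R$ with bounded first and second derivatives. Put $Z(f)=(P_n-P)u(f)$.

For a random function $f$ with values in $[-1,1]$ and pointwise mean $\bar f$, Taylor's formula gives

$$\tfrac\mu2\,\mathbb E\|f-\bar f\|^2\le Pu(\bar f)-\mathbb E\,Pu(f)\le\tfrac L2\,\mathbb E\|f-\bar f\|^2.\tag{7}$$

**Lemma 2.** *Let $(f,g)$ be a random pair of functions, possibly depending on the sample. Suppose it takes finitely many values and has Shannon entropy at most $H$. Then*

$$\mathbb E[Z(f)-Z(g)]\le C\Big(\sqrt{H\,\mathbb E\|f-g\|^2/n}+H/n\Big).$$

*Proof.* Let $T(f,g)=\lambda n(Z(f)-Z(g))-C\lambda^2n\|f-g\|^2$. The function $u$ is bounded and Lipschitz. For a fixed pair and $0<\lambda\le c$, Bernstein's moment bound therefore gives $\mathbb Ee^{T(f,g)}\le1$.

Average this over the law $p$ of the pair, and keep only the term of the realized pair. This gives $\mathbb E[p(f,g)e^{T(f,g)}]\le1$, so $\mathbb ET\le H$ by Jensen's inequality. Now optimize $\lambda$. ∎

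Define two integers $s$ and $K$ as follows.

- If $M\le\sqrt n$, let $s=\lfloor(n/M^2)^{1/3}\rfloor$ and $K=Ms$.
- If $M>\sqrt n$, let $s=1$ and $K=\lceil1/\rho_n\rceil$. Here $K\le\lceil\sqrt n\rceil\le M$.

Substitution into (5) gives

$$Ks\asymp1/\rho_n,\qquad K\log(e+Ms/K)\ge cn\rho_n,\tag{8}$$

and, when $\rho_n<1$,

$$K\log(e+Ms/K)+\log(2Mn)\le Cn\rho_n.\tag{9}$$

For the second case, put $\Lambda=\log(eM/\sqrt n)$. Then $\log(e+M/K)\ge c\Lambda\ge cn\rho_n^2$. If also $\rho_n<1$, then $M/K\le(M/\sqrt n)\sqrt\Lambda$ and $n\rho_n\ge\max\{\sqrt n,\Lambda\}$, which give (9).

**Lemma 3.** *If $\rho_n<1$, there is a random function $Y$, taking at most $e^{Cn\rho_n}$ values, such that*

$$\mathbb E\|Y-X_{\hat w}\|^2\le C\rho_n,\qquad |\mathbb E[Z(X_{\hat w})-Z(Y)]|\le C\rho_n.$$

*Proof.* Let $F_i$ be the distribution function of $\pi_i$. Enlarge each outcome by variables $\xi_i$, each uniform on $(0,1)$, such that $\pi_i=F_i^{-1}(\xi_i)$. Then

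$$X_{\hat w}=\int R_i\mathbb 1\{\xi_i\le t\}\,\nu(di,dt).$$

Here the probability measure $\nu$ puts mass $Q$ at $(i,F_i(b))$ for each bid, and its remaining mass at $(1,0)$. Let $t_r$ be $t$ rounded down to a multiple of $2^{-r}/s$, and let $r^*=\lceil\log_2K\rceil$.

*Construction.* Given the sample, form $Y=\sum_{r=0}^{r^*}Y_r$ from independent draws.

For $Y_0$, order the pairs $(i,t)$ lexicographically and cut $\nu$ into $K$ slices of equal mass. Draw one pair from each slice, and average $R_i\mathbb 1\{\xi_i\le t_0\}$. For a fixed outcome, this expression changes value at most $2M$ times along the order. Hence $\operatorname{Var}Y_0\le\min\{K,2M\}/K^2\le2/(Ks)$.

For $r\ge1$, let $Y_r$ be the average of $R_i\mathbb 1\{t_{r-1}<\xi_i\le t_r\}$ over $K_r=\lceil K2^{-r/2}\rceil$ draws from $\nu$. The conditional mean of $Y$ is $\bar Y=\int R_i\mathbb 1\{\xi_i\le t_{r^*}\}\,d\nu$.

*Accuracy.* Let $\kappa\ge1$ be the maximum of $P_n(\xi_i\in I)/|I|$ over all $i$ and all cells $I$ of the finest grid. Then

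$$P_n\operatorname{Var}Y\le\frac2{Ks}+\sum_{r\ge1}\frac{\kappa2^{-r}}{sK_r}\le\frac{C\kappa}{Ks},\qquad P_n|X_{\hat w}-\bar Y|\le\frac\kappa{Ks}.$$

The same bounds hold for $P$ with $\kappa=1$.

There are at most $2MKs$ pairs $(i,I)$, and $|I|\ge1/(2Ks)$. The exponential moment bound for a maximum of binomials gives $\mathbb E\kappa\le e-1+2Ks\log(2MKs)/n$. This is at most $C$ by (8) and (9).

Given the sample, the mean of $u(Y)$ differs pointwise from $u(X_{\hat w})$ by at most $C(\operatorname{Var}Y+|X_{\hat w}-\bar Y|)$. Since $|X_{\hat w}-\bar Y|\le1$, both claimed bounds follow.

*Counting.* With $K_0=K$, each $Y_r$ is determined by a multiset of $K_r$ pairs $(i,t_r)$, chosen among at most $2Ms2^r$. Also $K_r\le CK2^{-r/2}$ for $r\le r^*$. The logarithm of the number of values of $Y$ is thus at most

$$C\sum_{r\ge0}K2^{-r/2}\big(r+\log(e+Ms/K)\big)\le Cn\rho_n.\qquad∎$$

## Appendix B. Proof of Theorem 1

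Write $\mathcal E=U_k^*-\mathbb EU(\hat w)$ and $\tau_j=2^{-j}$. The following lemma is the main step. It says that limited information about $\hat w$ nearly determines its profit, whatever the value of $M$.

**Lemma 4.** *There are finite $\sigma$-fields $\mathcal G_0\subset\mathcal G_1\subset\cdots$ determined by $\hat w$, with $\mathcal G_0$ trivial, and numbers $\gamma_j\ge0$ with $\sum_j\gamma_j\le C$, such that the following holds. The entropy $H_j$ of $\mathcal G_j$ and the function $\bar X_j=\mathbb E[X_{\hat w}\mid\mathcal G_j]$ satisfy*

$$H_j\le\frac{Ck\gamma_j}{\tau_j},\qquad D_j^2:=\mathbb E\|X_{\hat w}-\bar X_j\|^2\le C\Big(\mathcal E+\frac{\tau_j\gamma_j}{k^2}\Big).$$

*Proof.* Measure the distance between two ladders on FTR $i$ by

$$\max\{\|q_i(\pi_i)-q_i'(\pi_i)\|,\ |m_i-m_i'|\}.$$

For any probability measure, the monotone functions into $[0,1]$ can be covered by $e^{C/\delta}$ balls of $L_2$ radius $\delta$ [15, Thm. 2.7.5]. So for $\delta\le a$, the ladders of mass at most $a$ have a partition into at most $e^{Ca/\delta}$ cells of diameter at most $\delta$. Fix such partitions.

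*Step 1: revealing information.* We ask a sequence of questions about $\hat w$. An FTR is called *pinned* once we have learned an upper bound $a_i$ on its share $\hat m_i$. Initially none is pinned. Stage $j\ge1$ has two parts.

(a) For each pinned $i$, reveal the cell containing $\hat w_i$ in the partition with mass bound $a_i$ and diameter $\delta_{ij}=a_i^{1/3}\tau_j^{2/3}/k$.

(b) While some unpinned FTR has conditional mean share $\bar m>\tau_j$, given all answers so far, take the first such $i$. Reveal the least integer $h\ge0$ with $\hat m_i\le2^h\bar m$. Pin $i$ with $a_i=2^h\bar m$, and ask question (a) for it.

Let $\mathcal G_j$ record all answers through stage $j$, and let $I_j$ be the set pinned by then, with $I_0=\varnothing$. Put $\bar m_{ij}=\mathbb E[\hat m_i\mid\mathcal G_j]$. By construction,

$$\bar m_{ij}\le\tau_j\ \text{ for }i\notin I_j,\qquad a_i>\tau_j\ \text{ for }i\in I_j.$$

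In particular, $\delta_{ij}\le a_i$. Define

$$A_j=\mathbb E\sum_{i\in I_j}a_i^{2/3}\tau_j^{1/3},\qquad S_j=\mathbb E\sum_{i\notin I_j}\bar m_{ij}^2,\qquad\gamma_j=A_j+S_j/\tau_j.$$

*Step 2: summability.* When $i$ is pinned, $a_i\le\bar m+2\hat m_i$. The decision to pin depends only on the earlier answers, and $\bar m$ is the mean of $\hat m_i$ given those answers. Hence

$$\mathbb E\sum_{i\text{ ever pinned}}a_i\le3\,\mathbb E\sum_i\hat m_i\le3.$$

An FTR pinned at stage $l$ has $a_i>\tau_l$, so $\sum_{j\ge l}a_i^{2/3}\tau_j^{1/3}\le5a_i$. Thus $\sum_jA_j\le15$.

Let $p_j=\mathbb E\sum_{i\in I_{j+1}\setminus I_j}\hat m_i$, so that $\sum_jp_j\le1$. Conditioning on $\mathcal G_j$ and then on $\mathcal G_{j+1}$,

$$S_j=\mathbb E\sum_{i\notin I_j}\bar m_{ij}\hat m_i\le\tau_jp_j+\mathbb E\sum_{i\notin I_{j+1}}\bar m_{ij}\bar m_{i,j+1}\le\tau_jp_j+\frac{S_j+S_{j+1}}2.$$

Since $S_j\le\tau_j\to0$, iteration gives $S_j\le2\sum_{l\ge j}\tau_lp_l$. Therefore $\sum_jS_j/\tau_j\le4$.

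*Step 3: entropy.* Give the answer $h$ weight $2^{-h-1}$, and give the cells of each partition equal weights summing to one. Each question is determined by the earlier answers. Products of weights therefore form a subprobability on the possible answer sequences, and $H_j$ is at most the expected negative logarithm of that product.

At stage $l$, a pinned FTR contributes at most $Ca_i/\delta_{il}=Ck(a_i/\tau_l)^{2/3}$. This also covers the answer $h$, because $2^h\le a_i/\tau_l$. Summing the geometric series over $l\le j$ gives $H_j\le CkA_j/\tau_j$.

*Step 4: rounding the conditional mean.* Fix an atom of $\mathcal G_j$, and let $\bar w_i$ be the conditional mean of $\hat w_i$, with curve $\bar q_i$. Independently for each $i$, we build a ladder $\tilde w_i$ with at most $k$ bids, mean $\bar w_i$, and mass exactly $\bar m_{ij}$.

- For $i\notin I_j$, use Lemma 1.
- For $i\in I_j$ with $\bar m_{ij}=0$, use the empty ladder.
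- For other $i\in I_j$, draw $w_i'$ from the conditional law of $\hat w_i$ reweighted by $\hat m_i/\bar m_{ij}$. Set $\tilde w_i=(\bar m_{ij}/m_i')w_i'$.

In the last case the reweighting cancels the rescaling, so the mean is $\bar w_i$. All possible values of $\hat w_i$ lie in one cell, so $\|q_i'(\pi_i)-\bar q_i(\pi_i)\|\le\delta_{ij}$. The rescaling changes the curve by at most $|\bar m_{ij}-m_i'|\le\delta_{ij}$.

The portfolio $\tilde w$ always lies in $\mathcal W_k$. At any fixed outcome, its rounding errors are centred and independent across FTRs. Hence

$$\mathbb E\|X_{\tilde w}-\bar X_j\|^2\le\mathbb E\sum_{i\in I_j}4\delta_{ij}^2+\frac{S_j}{k^2}\le\frac{4\tau_j\gamma_j}{k^2}.$$

Apply (7) on each atom, first to $X_{\hat w}$ and then to $X_{\tilde w}$. Using $U(\tilde w)\le U_k^*$, we obtain

$$\tfrac\mu2D_j^2\le\mathbb E\,Pu(\bar X_j)-\mathbb EU(\hat w)\le\mathcal E+2L\tau_j\gamma_j/k^2.\qquad∎$$

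*Proof of Theorem 1.* The first bound is trivial if $\rho_n=1$, so assume $\rho_n<1$. By (3), $\mathbb EP_nu(X_{\hat w})\ge U_k^*$. Thus $\mathcal E\le\mathbb EZ(X_{\hat w})$.

Put $\eta=1/\sqrt{kn}$, and let $J\ge0$ be the least integer with $\tau_J/k^2\le\eta$. Then $D_J^2\le C(\mathcal E+\eta)$. If $J\ge1$, minimality gives $k/(n\tau_J)\le2\eta$. As $H_0=0$, in either case

$$H_j/n\le C\eta\,2^{j-J}\qquad(0\le j\le J).$$

The pair $(\bar X_j,\bar X_{j-1})$ is $\mathcal G_j$-measurable, and $\mathbb E\|\bar X_j-\bar X_{j-1}\|^2\le D_{j-1}^2$. Lemmas 2 and 4 give

$$\mathbb E[Z(\bar X_j)-Z(\bar X_{j-1})]\le C\Big(\sqrt{\mathcal EH_j/n}+\eta\sqrt{\gamma_{j-1}\gamma_j}+H_j/n\Big).$$

The function $\bar X_0$ is deterministic, so $\mathbb EZ(\bar X_0)=0$. Summing over $j\le J$ gives

$$\mathbb EZ(\bar X_J)\le C(\sqrt{\mathcal E\eta}+\eta).$$

Take $Y$ from Lemma 3. The pair $(Y,\bar X_J)$ has entropy at most $Cn(\eta+\rho_n)$, and $\mathbb E\|Y-\bar X_J\|^2\le C(\mathcal E+\eta+\rho_n)$. Lemmas 2 and 3 now yield

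$$\mathcal E\le C\Big(\sqrt{\mathcal E(\eta+\rho_n)}+\eta+\rho_n\Big).$$

Hence $\mathcal E\le C(\eta+\rho_n)$.

Finally, $n^{3/4}\rho_n$ is nondecreasing in $n$, so $\sum_{n\le N}\rho_n\le4N\rho_N$. The first round costs at most $C\le CN\rho_N$. Summing over rounds gives the regret bound. ∎

## Appendix C. Proof of Theorem 2

Put $n=N$. Running a policy and reporting the portfolio of a uniformly random round gives a rule based on $n$ samples. Its expected gap from $U_k^*$ is $\mathrm{Reg}_N/N$. We show that every such rule has a worst-case gap of at least

- (I) $c/\sqrt{kn}$, if $k\le n^{1/3}$;
- (II) $c\rho_n$, if $k\ge s$.

These suffice, since $s\le n^{1/3}$. If $k<s$, then $1/\sqrt{kn}\ge\rho_n$. If $k>n^{1/3}$, then $1/\sqrt{kn}\le\rho_n$.

### Proof of (I)

Only the first FTR matters; the others have price $1/2$ and zero unit profit. Let $R_1=\pm1/4$. We say that a price has *target* $t\in[0,1]$ if, at that price, $R_1=1/4$ with probability

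$$\theta(t)=\frac{u'(-t/4)}{u'(t/4)+u'(-t/4)}\in[c,1-c].$$

The best quantity at such a price is $t$. The loss $\ell(t,x)$ in conditional expected utility from quantity $x$ is continuous, convex in $x$, and satisfies

$$\tfrac\mu{32}(t-x)^2\le\ell(t,x)\le\tfrac L{32}(t-x)^2.\tag{10}$$

*Step 1: a law with many optimal ladders.* Let $\Delta=\beta/k$ and $t_j=(k+1-j)\Delta$. Choose prices $p_1<\dots<p_k$ in $[1/2,3/4)$, called *anchors*, with targets $t_1,\dots,t_k$. Add a fictitious anchor $p_{k+1}>1$, at which every ladder clears $0=t_{k+1}$.

For each odd $j\le k$, insert a price $p_j'\le3/4$ strictly between $p_j$ and $p_{j+1}$, with a target $y_j\in[t_{j+1},t_j]$. Call $(p_j,p_j',p_{j+1})$ *block* $j$. Each real anchor belongs to exactly one block.

Give real anchors weight $\omega=16L/\mu$ and inserted prices weight 1. Dividing by the total weight $\Omega\asymp k$ defines a law $P_0$. Its expected utility $U_0$ is a constant minus $1/\Omega$ times the total weighted loss.

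If a curve takes the same value at $p_j'$ as at $p_j$, the least possible loss of block $j$ is $\min_x[\omega\ell(t_j,x)+\ell(y_j,x)]$. If it takes the same value as at $p_{j+1}$, replace $t_j$ by $t_{j+1}$, with $x=0$ forced when $j=k$.

The first minimum vanishes only at $y_j=t_j$, and the second only at $y_j=t_{j+1}$. By continuity, choose $y_j$ so that they are equal. Their common value satisfies $\lambda_j\le L\Delta^2/32$.

The two minimizers lie in $[t_{j+1},t_j]$; call them $x_j^+$ and $x_j^-$. By (10) and the choice of $\omega$, they are within $\Delta/4$ of $t_j$ and $t_{j+1}$ respectively. Hence $x_j^+-x_j^-\ge\Delta/2$.

In each block, choose the values $(x_j^+,x_j^+,t_{j+1})$ or $(t_j,x_j^-,x_j^-)$. Every such choice is a ladder with $k$ bids and total quantity at most $\beta$. It is therefore feasible, and its loss is $\sum_j\lambda_j$.

*Step 2: all these ladders are optimal.* Take any ladder with at most $k$ bids. Call the gap between consecutive anchors *flat* if the ladder clears the same quantity at both ends, and let $a$ be the number of flat gaps. Along the listed prices the curve drops at most $k$ times. So at most $a$ of the $k$ gaps contain two drops.

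Discard each block that contains two drops or an endpoint of a flat gap. At most $3a$ blocks are discarded, and each remaining block loses at least $\lambda_j$.

By (10), the endpoints of a flat gap together lose at least $\omega\mu\Delta^2/64$. Each anchor borders at most two gaps. These anchors therefore lose at least $aL\Delta^2/8$ in total, which is at least $3a\max_j\lambda_j$. The total loss is thus at least $\sum_j\lambda_j$.

*Step 3: breaking the ties.* Let $\varepsilon=\zeta\sqrt{k/n}$ for a small constant $\zeta$. Since $k^3\le n$, we have $\varepsilon\le\zeta\Delta/\beta$. Draw independent fair signs $\sigma_j$, and change $\theta(y_j)$ to $\theta(y_j)+\sigma_j\varepsilon$ at $p_j'$. Up to a term independent of the ladder $q$, its expected utility becomes

$$U_0(q)+\frac\varepsilon\Omega\sum_j\sigma_j\psi_j(q),\qquad\psi_j(q)=\phi(q(p_j'))-\phi(y_j),$$

where $\phi(x)=u(x/4)-u(-x/4)$ has $\phi'\asymp1$.

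Let $U_0^*$ be the optimum under $P_0$. A bidder who knows $\sigma$ can select $x_j^+$ or $x_j^-$ according to $\sigma_j$. The average value is then at least $U_0^*+c\varepsilon\Delta$.

Now consider any rule $\hat q$. Let $\bar\sigma_j=\mathbb E[\sigma_j\mid\text{sample}]$ and $g=U_0^*-\mathbb EU_0(\hat q)\ge0$. Pinsker's inequality and independence of the signs bound the posterior means by the mutual information:

$$\sum_j\mathbb E\bar\sigma_j^2\le2I(\sigma;\text{sample})\le Cn\varepsilon^2=C\zeta^2k.$$

By (10), $\Omega^{-1}\sum_j\mathbb E\psi_j(\hat q)^2\le C(g+\Delta^2)$. Condition on the sample and apply Cauchy–Schwarz. The rule's average value is at most

$$U_0^*-g+C\varepsilon\zeta(\sqrt g+\Delta)\le U_0^*+C\zeta\varepsilon\Delta.$$

For small $\zeta$, the average gap is at least $c\varepsilon\Delta\asymp1/\sqrt{kn}$. ∎

### Proof of (II)

We use two standard facts.

- **(F)** Among $m\ge2$ laws with pairwise Kullback–Leibler divergences at most $\frac14\log m$, every test errs with probability at least $1/4$ under some law. This follows from Fano's inequality for $m\ge4$, and from Pinsker's for $m\le3$.
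- **(GV)** For $d\ge2$, there are at least $d^{cK}$ words of length $K$ over $d$ symbols with pairwise Hamming distance at least $K/4$. This is the Gilbert–Varshamov bound.

Under a new base law $P_0$, all FTRs share one clearing price, uniform on points $p_1<\dots<p_{2s}$ in $[1/2,3/4]$. The $R_i$ equal $\pm1/4$ with equal probability, independently of each other and of the price. Write $\|\cdot\|_0$ for the $L_2(P_0)$ norm.

A candidate portfolio has $K$ slots. Each holds at most one bid, of quantity $\zeta\beta/K$, where $\zeta$ is a small constant.

- If $M\le\sqrt n$, slot $(i,l)$, for $l\le s$, bids on FTR $i$ at either $p_{2l-1}$ or $p_{2l}$.
- If $M>\sqrt n$, each slot has its own $\lfloor M/K\rfloor$ FTRs. It bids at $p_2$ on one of them or on none.

Every candidate lies in $\mathcal W_s\subset\mathcal W_k$. The number $d\ge2$ of choices per slot satisfies $\log d\ge c\log(e+Ms/K)$. Candidates differing in $D$ slots have profits at squared distance $\asymp\zeta^2D/(K^2s)$.

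By (GV) and (8), there is a family $\mathcal V$ of candidates with

$$\log|\mathcal V|\ge cn\rho_n,\qquad\|X_v-X_{v'}\|_0^2\asymp\zeta^2\rho_n\quad(v\ne v').$$

For $v\in\mathcal V$, define $P_v$ by $dP_v/dP_0\propto1/u'(X_v)$. These densities lie between positive constants. Every portfolio has mean profit zero under $P_0$, so $P_v[u'(X_v)(X_w-X_v)]=0$ for all $w$. Taylor's formula gives

$$P_vu(X_v)-P_vu(X_w)\ge c\|X_w-X_v\|_0^2.\tag{11}$$

Since $1/u'$ is Lipschitz, the $\chi^2$ bound gives $\mathrm{KL}(P_v\|P_{v'})\le C\|X_v-X_{v'}\|_0^2$. For small $\zeta$, (F) therefore applies to the $n$-sample laws.

Decode the rule's output as the candidate with the nearest profit in $\|\cdot\|_0$. Under some $P_v$ this fails with probability at least $1/4$. On failure, the output is at least half the minimum separation from $X_v$, so (11) is at least $c\rho_n$. ∎

## Appendix D. Proof of Theorem 3

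*Upper bound.* Maximize the empirical version $V_n$ of (6). The expected gap is at most $2\,\mathbb E\sup_w|V_n(w)-V(w)|$. By symmetrization, contraction and (1), this is at most

$$\frac C{1-\alpha}\Big(\frac1{\sqrt n}+\frac1n\,\mathbb E\max_i\sup_b\Big|\sum_{l=1}^n\epsilon_lR_{il}\mathbb 1\{\pi_{il}\le b\}\Big|\Big),$$

where $l$ indexes rounds and the $\epsilon_l$ are fair signs.

Given the sample, each inner supremum is at most the maximal absolute value of a symmetric walk with steps bounded by one. By the inequalities of Lévy and Hoeffding, it exceeds $x$ with probability at most $4e^{-x^2/2n}$. The gap is therefore $O(\min\{1,\sqrt{\log(2M)/n}\})$. Sum over rounds.

*Lower bound.* Use the reduction of Appendix C. Let all prices be $1/2$, and fix $i^*\in\{0,\dots,M\}$. With probability $\alpha$, every $R_i$ equals $1/4$. Otherwise the $R_i=\pm1/4$ are independent, and positive with probability $1/2+\varepsilon$ for $i=i^*$ and $1/2-\varepsilon$ for all other $i$.

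The first event gives every portfolio its largest possible profit. Hence $V$ is the conditional mean profit on the second event.

Put $x_i=q_i(1/2)/(2\beta)$ and $x_0=1-\sum_{i\ge1}x_i$. The budget makes $x$ a probability vector, and the gap is at least $\beta\varepsilon(1-x_{i^*})$. Treat $x$ as a randomized guess of $i^*$.

The one-sample divergences are $O(\varepsilon^2)$. So (F) applies with $\varepsilon=c\min\{1,\sqrt{\log(M+1)/N}\}$, and some $i^*$ has expected gap at least $\beta\varepsilon/4$. ∎
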